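# Approximating the Worst-Case Performance Deviation of LQR under Small Mismatch: From NP-Hardness to the Threshold π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Duan, Li, Bai and Sun bound the extra cost of a nominal optimal controller under a model mismatch satisfying $|r(x,u)|\le c_1|x|+c_2|u|$. We determine how tightly the worst-case extra cost from a given initial state can be bounded in polynomial time, when the nominal problem is a linear-quadratic regulator (LQR) and the mismatch is small and possibly nonlinear. Smallness is measured by a mismatch level $\theta$, defined for $c_1>0$. For $c_2=0$, the stability criterion of those authors is exactly $\theta<1$.

First, approximation within any factor below $\pi/2$ is NP-hard, however small a fixed limit is placed on $\theta$. The hard plants have exponentially separated time constants. Second, for $\theta\le1/16$, a randomized polynomial-time algorithm attains the factor $\pi/2+O(\sqrt\theta)+\varepsilon$. Hence $\pi/2$ is the exact threshold as $\theta\to0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On a diagonal example, their bound and the classical guaranteed-cost bound are exponentially loose. On the same example their policy iteration, started from the nominal value function, either breaks down or underestimates by a factor that grows with the dimension.

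**Key words.** Optimality deviation, model uncertainty, linear-quadratic regulator, hardness of approximation, semidefinite programming.

**MSC codes.** 49N10, 93D09, 68Q17, 90C22

## 1. Introduction

A controller optimized for a surrogate model may cost more than predicted when it runs on the actual plant. Lin et al. [12] study this effect for mismatch bounded in proportion to the state and the input. They give a robust stability criterion, an upper bound $\Delta V_{\max}$ on the performance deviation, and a policy iteration for the worst-case cost. They also observe that their bounds are conservative. This leaves open **how much of the conservatism can be removed by an efficiently computable bound**.

The classical bounds for this problem come from guaranteed-cost control [6, 14]. For linear plants they are computed from a Riccati inequality, which replaces the pointwise constraint on the mismatch by an energy constraint. Recent work treats finite-horizon LQR with constant matrix perturbations by performance estimation [8]. On the negative side, robustness analysis is NP-hard for structured and polytopic uncertainty [4, 10]. For interval uncertainty, the matrix cube theorem [2] bounds the conservatism of a tractable test for quadratic stability by $\pi/2$. We know of no earlier approximation threshold for the performance deviation.

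The constant $\pi/2$ in this paper comes from maximizing a positive semidefinite quadratic form over signs. Semidefinite programming approximates that problem within $\pi/2$ [15, 13, 1], and Briët, Regev and Saket [5] proved that doing better is NP-hard. Neither fact transfers directly to the setting of [12]. There the mismatch is unstructured, so it offers no separate sign variables. The plant is time invariant, and stability is certified with a large margin. In the other direction, an algorithm must handle an infinite horizon and a constraint that depends on the perturbed trajectory.

We settle the question for LQR with small mismatch. Write $D$ for the worst-case deviation from a given initial state and $\theta$ for the mismatch level (2.3), which requires $c_1>0$. Our contributions are the following.

- **Hardness below $\pi/2$:** For every $\theta_0>0$, approximating $D$ within a factor smaller than $\pi/2$ is NP-hard, even for fully actuated plants with $c_2=0$ and $\theta\le\theta_0$ (Theorem 4.3). The data are written in binary, and the hard plants are exponentially stiff.
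- **A matching algorithm:** For $\theta\le1/16$, a randomized polynomial-time algorithm approximates $D$ within $\pi/2+O(\sqrt\theta)+\varepsilon$. For every $\theta<1$ its factor is $O((1-\theta)^{-2})$, regardless of dimension and stiffness (Theorem 5.3).
- **Separation from existing methods:** On a diagonal plant with $n$ states, $\Delta V_{\max}$ and the guaranteed-cost bound overestimate $D$ by $2^{\Omega(n)}$. The iterates of [12], started from the nominal value function, underestimate it by $\Omega(\sqrt n)$ for as long as they exist (Proposition 6.1).

*Outline.* Section 2 states the problem, and Section 3 reduces it to one with a fixed mismatch budget. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives the example, and Section 7 lists what remains open.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the norm of $L^2[0,\infty)$, and $\otimes$ for the Kronecker product. An integral $\int$ without limits is over $t\in[0,\infty)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

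## 2. Problem formulation

Consider the plant and cost
$$
\dot x=\hat Ax+\hat Bu+r(x,u),\quad x(0)=x_0\ne0,\qquad J=\tfrac12\int\big(x^\top Qx+u^\top Ru\big),
$$
with $x\in\mathbb R^n$ and $Q,R\succ0$. The feedback is $u=Kx$, and $A=\hat A+\hat BK$ is Hurwitz. Put $M=Q+K^\top RK$, and define $P$, $\ell$, $V_0$ and $\rho$ by
$$
A^\top P+PA+M=0,\quad \ell(x)=\tfrac12x^\top Mx,\quad V_0(x)=\tfrac12x^\top Px,\quad \rho(x)=c_1|x|+c_2|Kx|. \tag{2.1}
$$
When $K$ is the LQR gain, $V_0$ is the nominal optimal value function. The gain is exactly optimal in all our lower bounds. The algorithm works for every stabilizing $K$, and so covers a rounded LQR gain.

Let $\mathcal R$ be the set of locally Lipschitz maps with $|r(x,u)|\le c_1|x|+c_2|u|$. The worst-case cost $V_r^*$ of [12] and the worst-case performance deviation are
$$
V_r^*(x_0)=\sup_{r\in\mathcal R}J,\qquad D=V_r^*(x_0)-V_0(x_0). \tag{2.2}
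$$
As in [12], set $L=\|P\|$, $\alpha_1=\frac12\lambda_{\min}(Q)$ and $\alpha_2=\frac12\lambda_{\min}(R)$. The following assumption is in force throughout.

**Assumption 2.1.** We have $c_1>0$, $c_2\ge0$, and
$$
\theta:=\frac{L\gamma^2}{c_1}<1,\qquad\text{where }\ \gamma^2=\frac{c_1^2}{\alpha_1}+\frac{c_2^2}{\alpha_2}. \tag{2.3}
$$

*Remark 2.2 (Relation to the stability criterion).* The criterion of [12] is $c_1L+c_2^2L^2/(4\alpha_2)<\alpha_1$. With $\theta_1=c_1L/\alpha_1\le\theta$, it reads $\theta_1+\theta_1(\theta-\theta_1)/4<1$. Thus Assumption 2.1 implies the criterion, and the two coincide when $c_2=0$. Scaling $(c_1,c_2)$ scales $\theta$ by the same factor.

*Remark 2.3 (Computational model).* An instance consists of rational $\hat A,\hat B,Q,R,K,c_1,c_2,x_0$ written in binary. A number $\hat D$ *approximates $D$ within the factor* $\alpha$ if $D\le\hat D\le\alpha D$. The ratio refers to the deviation. The total cost is always within the factor $1/(1-\theta)$ of $V_0(x_0)$, by (3.2) below.

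The next lemma lets us design closed loops directly.

**Lemma 2.4.** Let $A$ be Hurwitz and $M\succeq I$, both rational. In polynomial time one can construct an LQR problem with $\hat B=I$ and $\alpha_1\ge1/4$ whose optimal gain gives the closed-loop data $(A,M)$.

*Proof.* Let $P$ solve (2.1), and choose a rational $\varrho\ge2\|P\|^2$. Put
$$
R=\varrho I,\qquad \hat A=A+P/\varrho,\qquad Q=M-P^2/\varrho\succeq I/2 .
$$
Then $P\succ0$ solves $P\hat A+\hat A^\top P+Q-P^2/\varrho=0$. The optimal gain is therefore $K=-P/\varrho$, and it satisfies $\hat A+K=A$ and $Q+K^\top RK=M$. ∎

## 3. Reduction to a fixed mismatch budget

Since $\ell(x)\ge\alpha_1|x|^2+\alpha_2|Kx|^2$ and $\alpha_1^{-1/2}\le\gamma/c_1$, every $x$ satisfies
$$
\rho(x)\le\gamma\sqrt{\ell(x)},\qquad \gamma L|x|\le\theta\sqrt{\ell(x)},\qquad \gamma^2|Px|\le\theta\rho(x). \tag{3.1}
$$
We use these inequalities to move the constraint on $r$ from the perturbed trajectory to the nominal one.

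### 3.1. From mismatch functions to signals

Define the nominal trajectory, its costate and its *budget* by
$$
\bar x(t)=e^{At}x_0,\qquad p(t)=P\bar x(t),\qquad b(t)=\rho(\bar x(t))>0 .
$$
For a signal $r(t)$, let $y_r$ solve $\dot y=Ay+r$ with $y(0)=0$, and put $x_r=\bar x+y_r$. Call $r$ *admissible* if $|r|\le\rho(x_r)$ almost everywhere. In that case (3.1) gives
$$
\tfrac{d}{dt}V_0(x_r)=-\ell(x_r)+x_r^\top Pr\le-(1-\theta)\ell(x_r). \tag{3.2}
$$
Admissible trajectories therefore decay at a uniform exponential rate. They also stay in a compact sublevel set of $V_0$, as [12] requires.

Write $\|y\|_\ell^2=\int\ell(y)$. For exponentially decaying $r$, integrating the derivatives of $\bar x^\top Py_r$ and $V_0(y_r)$ gives
$$
\int\ell(x_r)-V_0(x_0)=\Psi(r):=\int p^\top r+\|y_r\|_\ell^2,\qquad \|y_r\|_\ell^2=\int y_r^\top Pr . \tag{3.3}
$$

**Lemma 3.1.** $D$ is the supremum of $\Psi$ over admissible signals. If $c_2=0$, restricting $\mathcal R$ to $C^\infty$ maps does not change $D$.

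*Proof.* Every map in $\mathcal R$ generates an admissible signal. Conversely, an admissible trajectory solves $\dot x=Ax+\rho(x)w(t)$ for a measurable $w$ with $|w|\le1$. By Gronwall's inequality and (3.2), its cost is continuous under almost everywhere convergence of $w$. We may thus take $w$ smooth and compactly supported in $(0,\infty)$.

The trajectory never reaches the origin, so (3.2) makes $t\mapsto V_0(x(t))$ a $C^1$ diffeomorphism onto $(0,V_0(x_0)]$. Hence $w(t)=\omega(V_0(x(t)))$ for a $C^1$ function $\omega$ with $|\omega|\le1$ and compact support in $(0,\infty)$. The map
$$
r(x,u)=(c_1|x|+c_2|u|)\,\omega(V_0(x))
$$
lies in $\mathcal R$ and generates the same trajectory. If $c_2=0$, the trajectory, $\omega$ and this map are all smooth. ∎

### 3.2. Freezing the budget

Define
$$
\Phi=\sup_{|r|\le b}\Psi(r),\qquad F=\int|p|\,b,\qquad G=\sup_{|r|\le b}\|y_r\|_\ell^2 .
$$
Here $F$ is the usual first-order sensitivity. Replacing $r$ by $-r$ changes only the sign of the linear part of $\Psi$, so
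$$
\max\{F,G\}\le\Phi\le F+G. \tag{3.4}
$$
The response to an impulse $v$ has squared norm $V_0(v)\le L|v|^2/2$. By the triangle inequality,
$$
\|y_r\|_\ell\le\sqrt{L/2}\int|r|. \tag{3.5}
$$

**Theorem 3.2.** Let $\eta(\theta)=\dfrac{\sqrt\theta}{1-\theta}+\dfrac{\theta(2-\theta)}{(1-\theta)^2}$. Then $|D-\Phi|\le\eta(\theta)\Phi$ and $D\ge\Phi/512$. For $\theta\le1/16$ we have $\eta(\theta)\le2\sqrt\theta$.

*Proof.* Suppose that $r$ is admissible and that $r'$ satisfies
$$
|r'|\le b,\qquad |r-r'|\le\rho(y_r). \tag{3.6}
$$
Put $e=y_r-y_{r'}$. By (3.3) and (3.1),
$$
\|e\|_\ell^2\le\int L|e|\,\rho(y_r)\le\theta\|e\|_\ell\|y_r\|_\ell .
$$
Consequently
$$
\|e\|_\ell\le\theta\|y_r\|_\ell,\qquad \|y_r\|_\ell\le\sqrt G/(1-\theta). \tag{3.7}
$$
The quadratic parts of $\Psi(r)$ and $\Psi(r')$ thus differ by at most $\theta(2-\theta)G/(1-\theta)^2$. By (3.1), their linear parts differ by at most
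$$
\int|p|\,\rho(y_r)\le\Big(\int\gamma^2|p|^2\Big)^{1/2}\|y_r\|_\ell\le\frac{\sqrt{\theta FG}}{1-\theta}.
$$
With (3.4), we get $|\Psi(r)-\Psi(r')|\le\eta(\theta)\Phi$.

Since $\rho$ is a norm, $|\rho(x_r)-b|\le\rho(y_r)$. For an admissible $r$, its pointwise projection $r'$ onto the ball of radius $b$ therefore satisfies (3.6). Conversely, given $|r'|\le b$, solve $\dot x=Ax+\rho(x)r'/b$. Then $r=\rho(x)r'/b$ is admissible and satisfies (3.6). Lemma 3.1 now gives the first claim, and the bound on $\eta$ follows by direct calculation.

Finally, divide $(c_1,c_2)$ by 16. This does not increase $D$, divides $\Phi$ by at most 256, and makes $\eta\le1/2$. Hence $D\ge\Phi/512$. ∎

We next identify when $G$ can matter. Put
$$
E(t)=V_0(\bar x(t)),\qquad h=-\dot E/E=\ell(\bar x)/E .
$$
Then $h_-\le h\le h_+$, where $h_-=2\alpha_1/L$ and $h_+=\max_{x\ne0}\ell(x)/V_0(x)$. We have $2E\le|p||\bar x|$, and (3.1) gives $L|\bar x|b\le\theta hE$ and $b\le\gamma\sqrt{hE}\le\gamma h\sqrt{E/h_-}$. These imply
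$$
\frac{Lb}{h}\le\frac\theta2|p|,\qquad \int_t^\infty b\le2\gamma\sqrt{\frac{E(t)}{h_-}},\qquad F\ge2c_1\int E\ge\frac{2c_1E(0)}{h_+}. \tag{3.8}
$$

**Proposition 3.3.** With the stiffness ratio $\kappa=h_+/h_-$, we have $G\le\theta\big(2+\tfrac12\log\kappa\big)F$.

*Proof.* Choose $t$ with $E(t)=E(0)/\kappa$, so that $\int_0^th=\log\kappa$. The Cauchy–Schwarz inequality and (3.8) give
$$
L\Big(\int_0^tb\Big)^2\le\log\kappa\int\frac{Lb^2}{h}\le\frac\theta2F\log\kappa,\qquad
L\Big(\int_t^\infty b\Big)^2\le\frac{4\theta c_1E(0)}{h_+}\le2\theta F .
$$
By (3.5), $G$ is at most the sum of these two quantities. ∎

For a fixed plant, it follows that $D/F\to1$ as $\theta\to0$. A constant gap between $D$ and $F$ at small $\theta$ requires $\log\kappa=\Omega(1/\theta)$. This is why the construction below uses many time scales.

## 4. Hardness below π/2

For $W\succeq0$ of size $m$, let $\mathrm{OPT}(W)=\max_{\sigma\in\{\pm1\}^m}\sigma^\top W\sigma$. We use the following result, which [5] states in an equivalent form for $\sqrt{\mathrm{OPT}}$.

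**Theorem 4.1 (Briët, Regev and Saket [5, Theorem 1.3]).** For every fixed $\alpha\in[1,\pi/2)$, it is NP-hard to approximate $\mathrm{OPT}(W)$ within the factor $\alpha$ for rational $W\succeq0$.

Fix a small rational $\delta>0$. At the price of a factor $1+2\delta$, we may assume that
$$
W\succeq I,\qquad W_{ii}=2\ \text{ for all }i. \tag{4.1}
$$
To see this, scale a nonzero instance $W_0$ of size $m_0$ so that its largest diagonal entry is 1. Then $\mathrm{OPT}(W_0)\ge\operatorname{tr}W_0\ge1$. Take the Kronecker product of $W_0$ with the all-ones matrix of size $k=\lceil m_0/\delta\rceil$, and raise each diagonal entry to 2. The result satisfies (4.1), and its optimum exceeds $k^2\,\mathrm{OPT}(W_0)$ by an amount in $[0,2km_0]$.

Under (4.1) we have $\|W\|\le2m\le\mathrm{OPT}(W)$.

The hard plant has two blocks. A *source* block makes the budget $b(t)$ a decaying train of pulses, with $m$ pulses per period. A slow *memory* block starts at rest and accumulates what the mismatch injects. The signs injected during the $m$ pulses play the role of $\sigma$.

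### 4.1. Encoding signs in a pulse train

We place the pulses on a set with distinct differences, an idea also used in hardness proofs for circulant graphs [7]. Put
$$
\tau=2\arctan\frac1{10m^3},\qquad \tau_i=(i+2mi^2)\tau\in(0,0.6]\quad(1\le i\le m),\qquad U=\Big(-\frac\tau2,\frac\tau2\Big).
$$
If $\tau_k-\tau_i=\tau_l-\tau_j$, then dividing by $\tau$ and reducing modulo $2m$ gives $k-i=l-j$, and hence also $k^2-i^2=l^2-j^2$. Therefore
$$
\tau_k-\tau_i=\tau_l-\tau_j\ \text{ and }\ i\ne j\quad\Longrightarrow\quad k=i,\ l=j. \tag{4.2}
$$

For $2\pi$-periodic functions write $\oint=\frac1\pi\int_0^{2\pi}$. Let $d=\lceil m^4/\delta\rceil$, and let $\mathcal T$ be the span of the orthonormal functions $\cos js$ and $\sin js$ for $1\le j\le d^2$. The unit vector $\phi(s)=d^{-1}\sum_{j=1}^{d^2}\cos js$ satisfies
$$
\oint f(s)\phi(s-t)\,ds=\frac{f(t)}d\quad(f\in\mathcal T),\qquad |\phi(s)|\le\frac{\pi}{d|s|}\quad(0<|s|\le\pi). \tag{4.3}
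$$

Identify $\mathcal H=\mathcal T^m$ with $\mathbb R^{2md^2}$ through the coefficients. Let $\Omega$ be the skew-symmetric integer matrix of differentiation, so that $e^{\Omega t}f=f(\cdot+t)$. Define $C:\mathcal H\to\mathbb R^m$ and $T:\mathcal H\to\mathcal H$ by
$$
(Cf)_i=f_i(-\tau_i)/d,\qquad T=C^\top C+d^{-2}(I-C^\top C).
$$
By (4.3), $(C^\top v)_i=v_i\phi(\cdot+\tau_i)$ and $CC^\top=I$. Hence $d^{-2}I\preceq T\preceq I$. Since $\cos\tau$ and $\sin\tau$ are rational, $C$, $T$ and $T^{-1}$ are rational matrices of polynomial bit size.

For $\mathbb R^m$-valued periodic $f$, put $\|f\|_W^2=\oint f^\top Wf$. With $f^0=(\phi,\dots,\phi)$, define
$$
\beta(t)=d\,|Te^{\Omega t}f^0|,\qquad
\Xi=\sup_{|w|\le\beta}\Big\|\,d\oint e^{-\Omega t}Tw(t)\,dt\,\Big\|_W ,
$$
where $w$ ranges over measurable periodic $\mathcal H$-valued functions.

**Lemma 4.2.** $\Xi^2=(1+O(\delta))\,\mathrm{OPT}(W)$.

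*Proof.* Let $\phi_U$ be the periodic function that equals $\phi$ on $U$ and vanishes on the rest of the circle. Put
$$
\beta_1(t)=\Big(\sum_i\phi(t-\tau_i)^2\Big)^{1/2},\qquad \beta_0(t)=\Big(\sum_i\phi_U(t-\tau_i)^2\Big)^{1/2}.
$$
Since $\beta_1=d\,|Ce^{\Omega t}f^0|$, the definition of $T$ and (4.3) give the pointwise bounds
$$
|\beta-\beta_1|\le\frac{\sqrt m}d,\qquad |\beta_1-\beta_0|\le\frac{2\pi\sqrt m}{d\tau}=O\Big(\frac{m^{7/2}}d\Big). \tag{4.4}
$$
In particular $\oint\beta=O(\sqrt m)$. Replacing $T$ by $C^\top C$ in the integral defining $\Xi$ therefore changes $\Xi$ by $O(m/d)$.

The function $v=Cw$ ranges over all $\mathbb R^m$-valued functions with $|v|\le\beta$. By (4.3),
$$
d\oint e^{-\Omega t}C^\top v(t)\,dt=\Pi\tilde v,\qquad \tilde v_i(s)=v_i(s+\tau_i),
$$
where $\Pi$ is the componentwise orthogonal projection onto $\mathcal T$. For a periodic function $g\ge0$ set
$$
\Xi^-(g)=\sup_{|v|\le g}\|\Pi\tilde v\|_W,\qquad \Xi^+(g)=\sup_{|v|\le g}\|\tilde v\|_W .
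$$
We have shown that $\Xi=\Xi^-(\beta)+O(m/d)$. Since $\Pi$ commutes with $W$, we have $\Xi^-\le\Xi^+$. Projecting $v$ pointwise onto a smaller ball shows that both functionals are $2\sqrt m$-Lipschitz for the supremum norm of $g$. By (4.4),
$$
\Xi^-(\beta_1)-O(\delta)\le\Xi\le\Xi^+(\beta_0)+O(\delta).
$$

For the left side, take $v_i(t)=\sigma_i\phi(t-\tau_i)$ with an optimal $\sigma$. Then $|v|=\beta_1$ and $\Pi\tilde v=\sigma\phi$. Hence $\Xi^-(\beta_1)^2\ge\mathrm{OPT}(W)$.

For the right side, let $|v|\le\beta_0$. By (4.1),
$$
\|\tilde v\|_W^2=2\oint|v|^2+\oint\sum_{i\ne j}W_{ij}\,v_i(s+\tau_i)\,v_j(s+\tau_j)\,ds .
$$
The first term is at most $2m$. A product in the second term vanishes unless $s$ lies in both $\tau_k-\tau_i+U$ and $\tau_l-\tau_j+U$ for some $k,l$. These differences are multiples of $\tau$ in $[-0.6,0.6]$, so they must be equal, and (4.2) forces $s\in U$.

For $s\in U$ we have $|v_i(s+\tau_i)|\le|\phi(s)|$ for every $i$. The sum over $i\ne j$ is multilinear, so its maximum over this cube is attained at a vertex and equals $\phi(s)^2(\mathrm{OPT}(W)-2m)$. Integrating gives $\Xi^+(\beta_0)^2\le\mathrm{OPT}(W)$. ∎

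### 4.2. From the pulse train to an LQR instance

We need an envelope for the pulses that makes $G$ dominate $F$. For an integer $N$ put
$$
\lambda_j=2^{-j},\quad a(t)=\big(\lambda_je^{-\lambda_jt}\big)_{j=1}^N,\quad S=\int|a|,\quad t_*=N2^N,\quad \mu=4^{-N}.
$$
The function $|a|$ is decreasing and at most 1. Moreover,
$$
N/5\le S\le N,\qquad \int_{t_*}^\infty|a|\le1 . \tag{4.5}
$$
The upper bounds follow from $|a|\le\sum_ja_j$. For the lower bound, integrate $a_j$ over $[2^{j-1},2^j]$ and use $e^{-1/2}-e^{-1}>1/5$.

**Theorem 4.3.** For every fixed $\alpha\in[1,\pi/2)$ and $\theta_0>0$, it is NP-hard to approximate $D$ within the factor $\alpha$. This holds for instances with $\theta\le\theta_0$, $c_2=0$, $\hat B=I$, and $K$ equal to the LQR gain.

*Proof.* Decreasing $\theta_0$ only strengthens the claim, so let $\theta_0\le\min\{\delta^2,1/16\}$ be rational. Given $W$ satisfying (4.1), choose
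$$
N=\Big\lceil\Big(\frac{m^2d^6}{\theta_0\delta}\Big)^2\Big\rceil,\qquad c_1=c=\frac{\theta_0\mu}{4md^4},\qquad c_2=0 .
$$

*Step 1: the instance.* The state space is $(\mathbb R^N\otimes\mathcal H)\times\mathcal H$, with the source first and the memory second. Let $\Sigma=\operatorname{diag}(\lambda_j+\mu)$. Let $\mathbf W$ be the matrix of $f\mapsto Wf$ on $\mathcal H$, which commutes with $\Omega$. Define block diagonal matrices $A,M,P$ by
$$
\begin{aligned}
A_1&=I\otimes T\Omega T^{-1}-\Sigma\otimes I,& M_1&=I\otimes T^{-2},& P_1&=\tfrac12\Sigma^{-1}\otimes T^{-2},\\
A_2&=T^{-1}\Omega T-\mu I,& M_2&=d^4\,T\mathbf WT,& P_2&=M_2/(2\mu).
\end{aligned}
$$
Because $\Omega$ is skew-symmetric, $A$ is Hurwitz and (2.1) holds. Also $M\succeq I$ and $L\le md^4/\mu$. Lemma 2.4 yields an LQR instance with $\theta\le4cL\le\theta_0$. All its data have bit size polynomial in that of $W$.

Take $x_0=(a(0)\otimes d\,Tf^0,\,0)$. Then
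$$
\bar x(t)=\big(e^{-\mu t}a(t)\otimes d\,Te^{\Omega t}f^0,\ 0\big),\qquad b(t)=c\,e^{-\mu t}|a(t)|\,\beta(t).
$$
Set $Z=c^2d^2S^2/(16\mu)$. We will show that $D=(1+O(\delta))\,Z\,\mathrm{OPT}(W)$.

*Step 2: the source contributes little.* We have $\beta\le d\sqrt m$ and $|p|\le\frac12d^3\sqrt{Nm}$. Together with (4.5), this gives
$$
F\le\tfrac12c\,md^4S\sqrt N,\qquad \frac FZ\le\frac{160\,m^2d^6}{\theta_0\sqrt N}=O(\delta).
$$
For $|r|\le b$, split $r=(r_1,r_2)$ and $y_r=(y_1,y_2)$. The two blocks contribute additively to $\|y_r\|_\ell^2$. Apply (3.5) to the source block, for which $\|P_1\|\le2^{N-1}d^4$. Its contribution is at most
$$
2^{N-2}d^4\cdot c^2d^2mS^2=4md^42^{-N}Z=O(\delta)Z .
$$

*Step 3: the memory evaluates $\Xi$.* Write $r_2=c\,e^{-\mu t}|a(t)|w(t)$ with $|w|\le\beta$. Solving the memory equation gives
$$
Ty_2(t)=c\,e^{-\mu t}e^{\Omega t}\zeta(t),\qquad \zeta(t)=\int_0^t|a(s)|\,e^{-\Omega s}Tw(s)\,ds .
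$$
Since $e^{\Omega t}$ preserves $\|\cdot\|_W$, the contribution of the memory is
$$
\tfrac12c^2d^4\int e^{-2\mu t}\,\|\zeta(t)\|_W^2 . \tag{4.6}
$$
Both $e^{-\Omega s}$ and $\beta$ have period $2\pi$. Folding the integral onto one period, we obtain
$$
\zeta(t)=\pi\oint e^{-\Omega s}T\hat w(s)\,ds,\qquad \hat w(s)=\sum_{k\ge0:\ s+2\pi k\le t}|a(s+2\pi k)|\,w(s+2\pi k).
$$
By monotonicity of $|a|$, the weights in this sum add up to at most $S/(2\pi)+1$. Hence, for all $t$,
$$
\|\zeta(t)\|_W\le(S/2+\pi)\,\Xi/d .
$$
At $t=t_*$ the weights add up to at least $\frac1{2\pi}\int_{2\pi}^{t_*}|a|\ge S/(2\pi)-2$. So every $\hat w$ with $|\hat w|\le(S/(2\pi)-2)\beta$ comes from some $|w|\le\beta$ supported in $[0,t_*]$. For such $w$ the vector $\zeta(t)$ is constant after $t_*$, and its norm can be made arbitrarily close to $(S/2-2\pi)\,\Xi/d$.

We have $S\ge N/5$ and $\mu t_*=N2^{-N}$. The supremum of (4.6) is therefore $(1+O(1/N))\,Z\,\Xi^2$.

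*Step 4: conclusion.* Steps 2 and 3, Lemma 4.2 and (3.4) give $\Phi=(1+O(\delta))\,Z\,\mathrm{OPT}(W)$. By Theorem 3.2, the same holds for $D$.

The number $S$, and hence $Z$, can be computed to relative error $O(\delta)$ in polynomial time. It suffices to take a Riemann sum of the monotone function $|a|$ on a geometric grid of ratio $1+\delta$ in $[1,t_*]$. An approximation of $D$ within $\alpha$ thus gives one of $\mathrm{OPT}$ within $\alpha(1+O(\delta))$. For small $\delta$ this factor is below $\pi/2$, and Theorem 4.1 applies. ∎

By Lemma 3.1, the theorem remains true if only smooth, time-invariant mismatch is allowed. It also applies to any method for nonlinear systems that includes LQR as a special case.

## 5. Computation up to π/2

A uniform time grid for $\Phi$ may need exponentially many points. We instead replace $r$ by polynomially many impulses at random times, and then apply a semidefinite relaxation.

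### 5.1. Sampling the infinite horizon

The function
$$
\chi(t)=\log\frac t{E(t)},\qquad \chi'(t)=\frac1t+h(t),
$$
increases from $-\infty$ to $\infty$. For $\Lambda>0$, let $\mathcal I=[t_-,t_+]$ be the interval where $|\chi|\le\Lambda$. Then $q=\chi'/(2\Lambda)$ is a probability density on $\mathcal I$. Draw $t_1,\dots,t_k$ independently from $q$, and put $w_i=b(t_i)/(k\,q(t_i))$.

Let $\mathcal K$ be $L^2([0,\infty);\mathbb R^n)$ with the norm $\|\cdot\|_\ell$. Let $\Gamma_tv\in\mathcal K$ be the response $s\mapsto\mathbf 1_{s\ge t}\,e^{A(s-t)}v$ to an impulse $v$ at time $t$. Then $y_r=\int\Gamma_tr(t)$, and (2.1) gives
$$
\Gamma_t^*\Gamma_s=\tfrac12Pe^{A(t-s)}\qquad(t\ge s).
$$
Define a block vector $\mathbf f$, a block matrix $\mathbf G\succeq0$, and the sampled problem by
$$
\mathbf f_i=w_i\,p(t_i),\qquad \mathbf G_{ij}=w_iw_j\,\Gamma_{t_i}^*\Gamma_{t_j},\qquad
\Phi_k=\max_{|v_1|,\dots,|v_k|\le1}\big(\mathbf f^\top v+v^\top\mathbf Gv\big).
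$$
In this section, "poly" denotes a polynomial in the bit size of the instance and $\log(1/\delta)$.

**Lemma 5.1.** Let $0<\delta\le1/10$. For a sufficiently large $\Lambda=\mathrm{poly}$ and $k=\lceil10^4\Lambda n^2/\delta^2\rceil$, we have $|\Phi_k-\Phi|\le4\delta\Phi$ with probability at least $7/8$.

*Proof. Step 1: truncation.* Let $\Phi_{\mathcal I}$ be the supremum of $\Psi$ over $|r|\le b\mathbf 1_{\mathcal I}$. We have $t_-\le e^{-\Lambda}E(0)$. Multiplying the relations $E(t_+)=t_+e^{-\Lambda}$ and $E(t_+)\le E(0)/(h_-t_+)$ gives $E(t_+)^2\le e^{-\Lambda}E(0)/h_-$. By (3.8) and $b\le\gamma\sqrt{h_+E(0)}$, the integral of $b$ outside $\mathcal I$ is at most $2^{\mathrm{poly}}e^{-\Lambda/4}$.

On the set $|r|\le b$, (3.5) shows that $\Psi$ is Lipschitz for the $L^1$ norm with constant $\sqrt{2LE(0)}+L\int b\le2^{\mathrm{poly}}$. Moreover $\Phi\ge F\ge2^{-\mathrm{poly}}$ by (3.8). None of these polynomials depends on $\Lambda$. A polynomial $\Lambda$ therefore ensures $|\Phi-\Phi_{\mathcal I}|\le\delta\Phi$.

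*Step 2: a pointwise bound.* We claim that
$$
t\,|p(t)|\,b(t)\le n^2F\qquad(t>0). \tag{5.1}
$$
This is a Nikolskii-type inequality for a shift-invariant space; compare [3]. For $Y\in\{I,K\}$, let $\mathcal E$ be the space of functions $s\mapsto(Pe^{As}\otimes Ye^{As})z$ with $z\in\mathbb R^{n^2}$. It is shift invariant and has dimension at most $n^2$.

Give $\mathcal E$ the norm $\int_0^t|f|$. Choose an Auerbach basis $(e_j)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $|f(s)|\le\sum_j|e_j(s)|\int_0^t|f|$ for all $f\in\mathcal E$. By averaging, some $s\in[0,t]$ has $\sum_j|e_j(s)|\le n^2/t$. Applying the inequality at this $s$ to $f(\cdot+t-s)$ gives $t|f(t)|\le n^2\int|f|$. Take $f=p\otimes Y\bar x$ and add the two cases with weights $c_1$ and $c_2$ to obtain (5.1).

*Step 3: uniform sampling error.* For $\xi\in\mathcal K$ put
$$
H(\xi)=\int_{\mathcal I}b\,|p+2\Gamma_t^*\xi|\,dt,\qquad H_k(\xi)=\sum_iw_i\,|p(t_i)+2\Gamma_{t_i}^*\xi| .
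$$
Let $X_1,\dots,X_k$ be independent copies of a square-integrable random vector $X$ in a separable Hilbert space. Symmetrization and the contraction principle [11, Lemma 6.3 and Theorem 4.12] give
$$
\mathbb E\sup_{\|z\|\le1}\Big|\frac1k\sum_i|\langle z,X_i\rangle|-\mathbb E|\langle z,X\rangle|\Big|\le4\sqrt{\frac{\mathbb E\|X\|^2}{k}} .
$$
For fixed $g\in\mathbb R^n$, apply this in $\mathbb R\oplus\mathcal K$ to
$$
X=\frac{b(t)}{q(t)}\Big(\frac{g^\top p(t)}{\sqrt\Phi},\ 2\Gamma_tg\Big),\qquad t\sim q,
$$
with $z$ proportional to $(\sqrt\Phi,\xi)$. Then average over a standard Gaussian $g$, using $|v|=\sqrt{\pi/2}\,\mathbb E|g^\top v|$. We obtain
$$
\mathbb E\sup_\xi\frac{|H_k(\xi)-H(\xi)|}{\sqrt{\Phi+\|\xi\|_\ell^2}}\le4\sqrt{\frac{\pi\mathcal V}{2k}},\qquad
\mathcal V=\int_{\mathcal I}\frac{b^2}q\Big(\frac{|p|^2}\Phi+2\operatorname{tr}P\Big)dt .
$$
We have $1/q\le2\Lambda\min\{t,1/h\}$. Use (5.1) for the first term of $\mathcal V$, and (3.8) with $\operatorname{tr}P\le nL$ for the second. This yields
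$$
\mathcal V\le2\Lambda\big(n^2F^2/\Phi+n\theta F\big)\le4\Lambda n^2\Phi .
$$
By Markov's inequality and the choice of $k$, with probability at least $7/8$,
$$
|H_k(\xi)-H(\xi)|\le\delta\big(\Phi+\|\xi\|_\ell^2\big)\quad\text{for all }\xi. \tag{5.2}
$$

*Step 4: duality.* For $s>0$ we have $\|y\|_\ell^2/s=\sup_\xi\big(2\langle\xi,y\rangle-s\|\xi\|_\ell^2\big)$. Exchanging suprema gives
$$
\Phi_k=\sup_\xi\big(H_k(\xi)-\|\xi\|_\ell^2\big),\qquad
\sup_\xi\big(H(\xi)-s\|\xi\|_\ell^2\big)=\sup_{|r|\le b\mathbf 1_{\mathcal I}}\Big(\int p^\top r+\frac{\|y_r\|_\ell^2}s\Big).
$$
Combining (5.2) with the cases $s=1\pm\delta$, we get $|\Phi_k-\Phi_{\mathcal I}|\le\delta\Phi+\delta G/(1-\delta)\le3\delta\Phi$. Step 1 then gives the claim. ∎

### 5.2. Semidefinite relaxation

Consider the semidefinite program
$$
\mathrm{SDP}=\max\Big\{\mathbf f^\top z+\operatorname{tr}(\mathbf GX):\ \begin{pmatrix}1&z^\top\\ z&X\end{pmatrix}\succeq0,\ \ \operatorname{tr}X_{ii}\le1\ \ (1\le i\le k)\Big\}, \tag{5.3}
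$$
where the $X_{ii}$ are the $n\times n$ diagonal blocks of $X$. The next lemma adapts the Gaussian argument of [15, 1]. We include the proof because the linear term prevents a direct use of the positive semidefinite case.

**Lemma 5.2.** $\Phi_k\le\mathrm{SDP}\le\frac\pi2\Phi_k$.

*Proof.* The first inequality follows by taking $z=v$ and $X=vv^\top$.

Put $\nu=\sqrt{2/\pi}$. Every Gaussian vector $Y$, with any mean, satisfies
$$
\mathbb E|Y|\ge\nu\,(\mathbb E|Y|^2)^{1/2}. \tag{5.4}
$$
To prove this, let $g,g'$ be independent standard normal variables, and let $\psi(s)=\mathbb E|\sqrt s+g|$. Its derivative $\Pr(|g|\le\sqrt s)/(2\sqrt s)$ is decreasing, so $\psi$ is concave. By Jensen's inequality,
$$
\psi(t^2)\ge\mathbb E\psi(t^2g'^2)=\mathbb E|tg'+g|=\nu\sqrt{t^2+1}.
$$
This is the scalar case up to scaling. The vector case follows from $(\mathbb E|Y|)^2\ge\sum_j(\mathbb E|Y_j|)^2$, where the sum is over coordinates.

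Let $(z,X)$ be optimal in (5.3). Since $(-z,X)$ is also feasible, $\mathbf f^\top z\ge0$. Let $\zeta$ be Gaussian with mean $z$ and second moment matrix $X$. Put $Y=\mathbf f+2\nu\mathbf G\zeta$, and for each block choose a unit vector $v_i$ with $v_i^\top Y_i=|Y_i|$. Since $(v-\nu\zeta)^\top\mathbf G(v-\nu\zeta)\ge0$,
$$
\Phi_k\ge\mathbf f^\top v+v^\top\mathbf Gv\ge\sum_i|Y_i|-\nu^2\zeta^\top\mathbf G\zeta .
$$
By (5.4), the Cauchy–Schwarz inequality and $\mathbb E|\zeta_i|^2\le1$, we have $\mathbb E|Y_i|\ge\nu\,\mathbb E\,\zeta_i^\top Y_i$. Taking expectations therefore gives
$$
\Phi_k\ge\nu\,\mathbf f^\top z+\nu^2\operatorname{tr}(\mathbf GX)\ge\nu^2\,\mathrm{SDP}. \qquad ∎
$$

**Algorithm 1 (Sampled bound on the deviation).** The input is an instance with $\theta\le\theta_0<1$ and an accuracy $\delta\le1/10$.

1. Choose $\Lambda$ and $k$ as in Lemma 5.1.
2. Draw $k$ independent uniform numbers from $[-\Lambda,\Lambda]$, and invert $\chi$ by bisection to obtain $t_1,\dots,t_k$.
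3. Form $\mathbf f$ and $\mathbf G$, and solve (5.3).
4. Return $\hat D=(1+\eta(\theta_0))\,\mathrm{SDP}/(1-5\delta)$.

**Theorem 5.3.** Fix $\theta_0\in(0,1)$. Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/100$. On instances with $\theta\le\theta_0$, Algorithm 1 runs in time polynomial in the bit size and $1/\varepsilon$. With probability at least $3/4$, it approximates $D$ within the factor $O((1-\theta_0)^{-2})$. If $\theta_0\le1/16$, the factor is at most
$$
\Big(\frac\pi2+\varepsilon\Big)\frac{1+2\sqrt{\theta_0}}{1-2\sqrt{\theta_0}} .
$$

*Proof.* Suppose that (5.3) is evaluated with absolute error at most $\delta\Phi$. On the event of Lemma 5.1, Lemma 5.2 places the computed value between $(1-5\delta)\Phi$ and $\frac\pi2(1+5\delta)\Phi$. Both factors then follow from Theorem 3.2 and the monotonicity of $\eta$.

It remains to check the cost of this precision. We have $\Phi\ge2^{-\mathrm{poly}}$. On $\mathcal I$, the quantities $t$, $E(t)$ and $\chi'(t)$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The entries of $\mathbf f$ and $\mathbf G$ are therefore $2^{\mathrm{poly}}$-Lipschitz functions of the uniform samples, so polynomially many random bits suffice.

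The norm $\|e^{At}\|$ is at most $(\|P\|\|P^{-1}\|)^{1/2}$. Scaling and squaring thus evaluates $e^{At}$ to polynomially many bits in polynomial time, for all $t\le t_+$. Finally, the feasible set of (5.3) is bounded and contains a ball of inverse polynomial radius about $(0,I/(2n))$. The ellipsoid method [9] solves it to the required accuracy in polynomial time. ∎

Taking the median of repeated runs makes the failure probability exponentially small. Theorems 4.3 and 5.3 together determine the threshold.

**Corollary 5.4.** Let $\alpha^*(\theta_0)$ be the infimum of the factors that bounded-error randomized polynomial-time algorithms achieve for $D$ on instances with $\theta\le\theta_0$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for $0<\theta_0\le1/16$,
$$
\frac\pi2\le\alpha^*(\theta_0)\le\frac\pi2\cdot\frac{1+2\sqrt{\theta_0}}{1-2\sqrt{\theta_0}} .
$$
In particular, $\alpha^*(\theta_0)\to\pi/2$ as $\theta_0\to0$.

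## 6. Illustrative example

We compare Theorem 5.3 with three existing methods, for $c_1=c$ and $c_2=0$.

The bound of [12, Section 4] satisfies
$$
\Delta V_{\max}\ge c\sqrt{2/\alpha_1}\,\sqrt{V_0(x_0)}\,\|Px_r\|_2, \tag{6.1}
$$
where $x_r$ is the worst-case trajectory used there.

The guaranteed-cost bound [14] on the deviation is the infimum $D_{\rm gc}$ of $\frac12x_0^\top(X-P)x_0$ over $X\succeq0$ and $s>0$ such that
$$
A^\top X+XA+M+sc^2I+s^{-1}X^2\preceq0. \tag{6.2}
$$

The iteration of [12, Section 6] solves
$$
(\nabla V^{(k+1)})^\top\Big(Ax+c|x|\frac{\nabla V^{(k)}}{|\nabla V^{(k)}|}\Big)=-\ell(x). \tag{6.3}
$$
Call an iterate *classical* if it is continuous, vanishes at the origin, and is $C^1$ elsewhere.

Fix a rational $\theta_0\in(0,1/16]$. In the notation of Section 4.2, take $n=N+1$ and
$$
A=-\operatorname{diag}(\lambda_1,\dots,\lambda_N,\mu),\quad M=I,\quad x_0=(a(0),0),\quad c=\theta_0\mu/2 .
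$$
Lemma 2.4 makes this a diagonal LQR instance with $\theta\le\theta_0$ and $\alpha_1\le1/2$.

**Proposition 6.1.** The following hold as $N\to\infty$, with constants depending only on $\theta_0$.

(a) $D=\Theta(cN^2)$.

(b) Both $\Delta V_{\max}$ and $D_{\rm gc}$ are $\Omega(c\,2^{N/2})$.

(c) Let $V^{(0)}=V_0$. For as long as (6.3) has classical solutions, $V^{(k)}(x_0)-V_0(x_0)=O(cN^{3/2})$, uniformly in $k$.

*Proof.* (a) Here $b=c|a|$ and $|p|\le\sqrt N/2$, so $F\le cN^{3/2}/2$. By (3.5), $G\le c^2S^2/(4\mu)=\theta_0cS^2/8$. Directing the whole budget into the last coordinate makes that coordinate at least $c\,e^{-\mu t}(S-1)$ for $t\ge t_*$. Thus $G=(1+o(1))\,\theta_0cS^2/8$. Now apply (3.4), (4.5) and Theorem 3.2.

(b) We have $\|\bar x\|_2^2=2V_0(x_0)\ge1/4$, and the $N$th coordinate of $p$ satisfies $\|p_N\|_2^2=2^N/8$. By (3.7), every admissible signal has $\|y_r\|_2=O(N2^{-N})$. The $N$th coordinate of $Px_r$ alone then gives
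$$
\|Px_r\|_2\ge\sqrt{2^N/8}-O(N).
$$
With (6.1), this proves the claim for $\Delta V_{\max}$.

Inequality (6.2) implies
$$
\tfrac d{dt}\big(\tfrac12x_r^\top Xx_r\big)+\ell(x_r)\le\tfrac s2\big(|r|^2-c^2|x_r|^2\big).
$$
Hence $D_{\rm gc}\ge\Psi(r)$ for every exponentially decaying $r$ with $\|r\|_2\le c\|x_r\|_2$. Take $r=c\,p/(2\|p\|_2)$. Its coordinates are nonnegative, so $\|x_r\|_2\ge\|\bar x\|_2\ge1/2$ and the condition holds. Therefore $D_{\rm gc}\ge c\|p\|_2/2$.

(c) Suppose that $V^{(k)}$ is even in $x_n$ and has nonzero gradient away from the origin, as $V_0$ does. The vector field in (6.3) is then continuous, commutes with the reflection $x_n\mapsto-x_n$, and is tangent to the hyperplane $x_n=0$. Each of its trajectories is admissible. By (3.2) and (6.3), the cost of such a trajectory equals $V^{(k+1)}$ at its initial point.

Reflecting trajectories shows that $V^{(k+1)}$ is even in $x_n$. Its gradient is nonzero away from the origin by (6.3), so the induction continues.

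By Peano's theorem, some trajectory from $x_0$ stays in the hyperplane. Thus $V^{(k+1)}(x_0)-V_0(x_0)$ is at most the worst-case deviation of the subsystem formed by the first $N$ coordinates. That subsystem has the same $F$, a smaller mismatch level, and $G\le2^{N-2}c^2N^2=O(c)$. Theorem 3.2 bounds its deviation by $O(cN^{3/2})$. ∎

*Remark 6.2 (Regularity of the worst-case cost).* For large $N$, the Hamilton–Jacobi equation $\nabla V^\top Ax+c|x||\nabla V|+\ell=0$ has no classical solution in this example. Such a solution would bound the cost of every admissible trajectory and be attained along one of them. It would therefore equal $V_r^*$, which is even in $x_n$. It would also be a fixed point of (6.3), so the proof of (c) would contradict (a). The convergence theorem in [12, Section 6] thus needs a regularity hypothesis that LQR data and the stability criterion do not supply.

## 7. Conclusions

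For LQR with a small mismatch level, the performance deviation bound of [12] can be replaced by a randomized polynomial-time bound that is tight up to a factor approaching $\pi/2$. On some plants this is an exponential improvement. No efficient method reaches a factor below $\pi/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the robust stability criterion holds with an arbitrarily large fixed margin.

We have not determined the exact threshold for fixed $\theta>0$, and purely input-dependent mismatch ($c_1=0$) is not covered. It also remains open whether Algorithm 1 can be derandomized, and what accuracy is achievable when the stiffness ratio is polynomially bounded.
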